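\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tod}{\overset{d}{\longrightarrow}}

\begin{document}
\title[Fluctuations in the SKFI model via convexity]{Fluctuations in the Sherrington--Kirkpatrick model with ferromagnetic interaction via Gaussian convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 60F05, 82B44.}
\keywords{Spin glass, Central limit theorem, Fractional moments, Gaussian convexity.}

\begin{abstract}
We give a short proof of the theorem of Dey and Kang on the mixed even $p$-spin model with Gaussian disorder and a Curie--Weiss interaction. When the optimal magnetization is unique, or unique up to sign, the free energy has the same fluctuations at scale $N^{-1/2}$ as the model without the Curie--Weiss term in an effective external field. The proof uses no disorder chaos, no overlap estimate and no earlier central limit theorem. It combines the Parisi formula with Guerra's bound for small moments of the partition function and W.-K.~Chen's convexity of Gaussian logarithmic moments, and it gives the limiting variance in closed form. For the Gaussian $2$-spin model with $\beta<1$, a separate martingale argument recovers the limit laws in the paramagnetic regime and on the critical line.
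\end{abstract}
\maketitle
\setcounter{tocdepth}{1}\tableofcontents

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

When the couplings of the Sherrington--Kirkpatrick (SK) model~\cite{SK75} have a positive mean, a magnetized phase appears next to the paramagnetic and spin glass phases. The resulting system is called the SK model with ferromagnetic interaction (SKFI). Its limiting free energy was found by Chen~\cite{Che14}, and its fluctuations were studied by Dey and Kang~\cite{DK26}. Their main theorem says that, in the magnetized phase, the Curie--Weiss term affects the fluctuations only through an effective external field.

The proof in~\cite{DK26} writes a variance in terms of the overlaps of three pairs of coupled systems. These overlaps are controlled by the disorder chaos theorem of~\cite{Che13}, and the Gaussian limit is then imported from~\cite{CDP17}. In this paper we prove the theorem without coupled systems and without either result. The key fact is a stability property of the SK free energy: \emph{every convex Lipschitz function of the disorder that is uniformly within $o(N)$ of $\ln Z_N^{SK}$ has the same fluctuations at scale $\sqrt N$} (Proposition~\ref{prop:stable}). Up to a constant shift and a negligible error, the logarithm of the SKFI partition function is such a function.

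\subsection{The model}
For $\sigma,\tau\in\Sigma_N:=\{-1,1\}^N$, put $m(\sigma):=N^{-1}\sum_i\sigma_i$ and $R_{\sigma,\tau}:=N^{-1}\sum_i\sigma_i\tau_i$. Given $\beta,\gamma\ge0$ and independent standard Gaussians $(g_{ij})$, the $2$-spin model has partition function and free energy
\[
Z_N(\beta,\gamma):=\sum_{\sigma}\exp\Big(\frac{\beta}{\sqrt N}\sum_{i<j}g_{ij}\sigma_i\sigma_j+\frac{\gamma N}{2}m(\sigma)^2\Big),
\qquad F_N(\beta,\gamma):=\frac1N\ln Z_N(\beta,\gamma).
\]
Let $F^{SK}(\beta,b)$ be the limiting free energy of the SK model in the external field $b$. The phase is determined by the set $\Omega(\beta,\gamma)$ of maximizers of $x\mapsto F^{SK}(\beta,\gamma x)-\gamma x^2/2$ on $[-1,1]$; see~\cite{Che14}. The model is \emph{ferromagnetic} when this set is a pair $\{-\mu,\mu\}$ with $\mu>0$.

\subsection{Main results}
For $\beta<1$, let
\[
\alpha_1^2:=-\frac12\ln(1-\beta^2)-\frac{\beta^2}2,\qquad \alpha_2^2:=\frac{\beta^2}{2(1-\beta^2)},
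\]
and let $\zeta_1\sim\cN(-\alpha_1^2/2,\alpha_1^2)$ and $\zeta_2\sim\cN(0,\alpha_2^2)$ be independent. We give new proofs of all three parts of~\cite[Theorem~1.4]{DK26}.

\begin{thm}\label{thm:A}
\begin{enumerate}[label=\textup{\roman*)}]
\item \textup{(Paramagnetic regime.)} If $\beta<1$, $0\le\gamma_N<1$ and $\sqrt N(1-\gamma_N)\to\infty$, then
\[
N\Big(F_N(\beta,\gamma_N)-\ln2-\frac{\beta^2}4\Big)+\frac12\ln(1-\gamma_N)\tod\cN\Big(\frac14\ln(1-\beta^2),\,\alpha_1^2\Big).
\]
\item \textup{(Critical line.)} If $\beta<1$ and $\gamma_N=1+\theta N^{-1/2}$ with $\theta\in\R$, then
\begin{align*}
&NF_N(\beta,\gamma_N)-N\ln2-\frac{N-1}4\beta^2-\frac14\ln N\\
&\qquad\tod\zeta_1+\ln\int_\R\exp\Big(\Big(\zeta_2+\frac\theta2\Big)y^2-\Big(\frac1{12}+\frac{\alpha_2^2}2\Big)y^4\Big)\frac{dy}{\sqrt{2\pi}}.
\end{align*}
\item \textup{(Ferromagnetic regime.)} If $\beta>0$ and $\Omega(\beta,\gamma)=\{-\mu,\mu\}$ with $\mu>0$, then
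\[
\sqrt N\big(F_N(\beta,\gamma)-\E F_N(\beta,\gamma)\big)\tod\cN(0,\nu),
\]
where $\nu=\nu(\gamma\mu)>0$ is given by~\eqref{eq:nu} with $\xi(x)=\beta^2x^2/2$.
\end{enumerate}
\end{thm}

The main result is Theorem~\ref{thm:ferro}, which contains part~(iii) and covers all mixed even $p$-spin interactions. We work with Gaussian disorder only, and do not revisit the extension of part~(ii) to other couplings in~\cite[Theorem~5.1]{DK26}.

\subsection{Related results}
\textbf{SK model with external field.} The all-temperature central limit theorem is due to Chen, Dey and Panchenko~\cite{CDP17}, who use Stein's method and disorder chaos. Proposition~\ref{prop:stable} reproves it with convergence in distribution, whereas~\cite{CDP17} obtains convergence in total variation. At high temperature, our variance formula~\eqref{eq:nu} reduces to that of Guerra and Toninelli~\cite{GT02}.

\textbf{Fractional moments.} Guerra's bound~\cite{Gue03} was extended to $\E Z_N^s$ by Talagrand~\cite{Tal07}; see also~\cite[Section~2]{CGK26}. The interpolation in Lemma~\ref{lem:guerra} is theirs, and we write it out because we need both signs of $s$. For the ground state, the link between large deviations and Gaussian fluctuations is discussed as a heuristic in~\cite{CGK26}.

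\textbf{Gaussian convexity.} Lemma~\ref{lem:convex} and its proof are due to Chen~\cite{Che23}. At zero field it has been used to bound the variance by Schertzer~\cite{Sch26} and by Aronow and Lopatto~\cite{AL26}, who also combine it with positive fractional moments. Passing from large deviations to a central limit theorem by convexity is a classical device for ferromagnets, where the convexity comes from the GHS inequality~\cite[Chapter~V]{Ell85}. Our contribution is to use Lemma~\ref{lem:convex} on both sides of $s=0$, which gives the exact limit law and its stability.

\textbf{High temperature.} For fixed $\gamma$, part~(i) was first proved by Banerjee~\cite{Ban20}, and the case $\gamma=0$ goes back to~\cite{ALR87}. Fields of order $N^{-1/4}$ were analyzed by Dey and Wu~\cite{DW23}. In place of the cluster expansion of~\cite{DK26}, we adapt the martingale method of Comets and Neveu~\cite{CN95}.

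\subsection{Organization and notation}
Section~\ref{sec:mixed} states Theorem~\ref{thm:ferro}, and Section~\ref{sec:ferro} proves it. Section~\ref{sec:high}, which is not needed for that proof, treats Theorem~\ref{thm:A}(i) and~(ii). The letter $z$ denotes a standard Gaussian variable.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The ferromagnetic regime for mixed even-spin models}\label{sec:mixed}

\subsection{The mixed model}
Let $\xi(x)=\sum_{p\ge2\text{ even}}\beta_p^2x^p$ with $\sum_p2^p\beta_p^2<\infty$, and let $H_N$ be the centered Gaussian process on $\Sigma_N$ with covariance $N\xi(R_{\sigma,\tau})$. We assume $\xi\not\equiv0$, since otherwise nothing is random. Fix $\gamma\ge0$ and $h\in\R$, and for $b\in\R$ set
\[
Z_N:=\sum_\sigma e^{H_N(\sigma)+hNm(\sigma)+\gamma Nm(\sigma)^2/2},\qquad
Z_N^{SK}(b):=\sum_\sigma e^{H_N(\sigma)+bNm(\sigma)}.
\]
Write $F_N:=N^{-1}\ln Z_N$ and $F_N^{SK}(b):=N^{-1}\ln Z_N^{SK}(b)$. The limit $F^{SK}(b):=\lim_N\E F_N^{SK}(b)$ is even and convex in $b$. Let $\Omega$ be the set of maximizers on $[-1,1]$ of
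\[
f(x):=F^{SK}(\gamma x+h)-\frac{\gamma x^2}2 .
\]

We realize $H_N(\sigma)=v_\sigma\cdot g$, where $g$ is a finite-dimensional standard Gaussian vector and $|v_\sigma|^2=N\xi(1)$. Then $\ln Z_N^{SK}(b)$ is a convex, $\sqrt{N\xi(1)}$-Lipschitz function of $g$.

\subsection{The Parisi formula and the variance}
For a probability measure $\rho$ on $[0,1]$, write $\rho(q):=\rho([0,q])$, and let $\Phi_\rho$ solve
\[
\partial_q\Phi_\rho=-\tfrac12\xi''(q)\big(\partial_{xx}\Phi_\rho+\rho(q)(\partial_x\Phi_\rho)^2\big),\qquad \Phi_\rho(1,x)=\ln\cosh x.
\]
With $\vartheta(q):=q\xi'(q)-\xi(q)$, the Parisi formula~\cite{Tal06,Pan14} reads
\[
F^{SK}(b)=\min_\rho\Big\{\ln2+\Phi_\rho(0,b)-\frac12\int_0^1\vartheta'(q)\rho(q)\,dq\Big\}.
\]
Let $\rho_P$ be the minimizer, which is unique~\cite{AC15b}, and put
\[
d:=\min\operatorname{supp}\rho_P,\qquad \phi:=\Phi_{\rho_P}(d,\cdot),\qquad \chi:=\sqrt{\xi'(d)}\,z.
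\]
On $[0,d)$ the equation for $\Phi_{\rho_P}$ is the heat equation. Hence
\begin{equation}\label{eq:parisi}
F^{SK}(b)=\ln2+\E\phi(b+\chi)-\frac12\int_d^1\vartheta'(q)\rho_P(q)\,dq .
\end{equation}
The limiting variance will be
\begin{equation}\label{eq:nu}
\nu=\nu(b):=\var\phi(b+\chi)-\vartheta(d).
\end{equation}
We use three standard facts about the Parisi functional.
\begin{enumerate}[label=(P\arabic*)]
\item $\|\Phi_\rho-\Phi_{\rho'}\|_\infty\le C_\xi\int_0^1|\rho(q)-\rho'(q)|\,dq$; see~\cite{Gue03,JT16}.
\item $\phi$ is smooth with $\phi''$ bounded, and $\phi'$ is odd, strictly increasing and bounded by $1$; see~\cite[Proposition~2]{AC15a} and~\cite[Lemma~1]{Che17}.
\item $\E\phi'(b+\chi)^2=d$ and $\xi''(d)\E\phi''(b+\chi)^2\le1$; see~\cite[Proposition~1]{Che17}. In particular $d<1$.
\end{enumerate}

\subsection{Main result}

\begin{thm}\label{thm:ferro}
Suppose that $\Omega=\{\mu\}$, or that $\Omega=\{-\mu,\mu\}$ with $\mu>0$, and let $b:=\gamma\mu+h$. Then
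\[
N\var\big(F_N-F_N^{SK}(b)\big)\longrightarrow0
\qquad\text{and}\qquad
\sqrt N\,(F_N-\E F_N)\tod\cN(0,\nu(b)).
\]
\end{thm}

This is~\cite[Theorem~2.4 and Corollary~2.5]{DK26}, with the case $\mu=0$ now allowed. There the variance is written as in~\cite{CDP17}, in terms of the maps
\[
\varphi_t(u):=\E\phi'(b+\chi_1)\phi'(b+\chi_2),\qquad u\in[0,d],
\]
where $(\chi_1,\chi_2)$ is a centered Gaussian pair with variances $\xi'(d)$ and covariance $t\xi'(u)$. The two expressions agree.

\begin{prop}\label{prop:nu}
For $0<t<1$ the map $\varphi_t$ has a unique fixed point $u_t\in[0,d]$, and $\nu(b)=\int_0^1\xi(u_t)\,dt$. If $b\ne0$, then $\nu(b)>0$. In Theorem~\ref{thm:ferro}, $b\ne0$ whenever $\mu\ne0$.
\end{prop}

For $\xi(x)=\beta^2x^2/2$, the process $H_N$ has the law of the disordered Hamiltonian of Section~\ref{sec:intro} plus an independent $\cN(0,\beta^2/2)$ variable that does not depend on $\sigma$. That variable is negligible at scale $\sqrt N$, so Theorem~\ref{thm:A}(iii) follows from the two statements above.

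%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The ferromagnetic regime: proof of Theorem~\ref{thm:ferro}}\label{sec:ferro}

The function $s\mapsto(Ns)^{-1}\ln\E Z_N^{SK}(b)^s$ is convex, and its slope at $0$ is $\var(\ln Z_N^{SK}(b))/(2N)$. Guerra's bound places it below a function with slope $\nu/2$ at $0$, and the Parisi formula says that the two touch there in the limit. This determines the slope. Nothing in the argument changes if $\ln Z_N^{SK}(b)$ is modified by $o(N)$, provided it remains convex in $g$.

\subsection{Moment inputs}

\begin{lem}[{\cite[Theorem~1]{Che23}}]\label{lem:convex}
If $X$ is convex and Lipschitz on $\R^n$, then $\Gamma(s):=s^{-1}\ln\E e^{sX(g)}$, with $\Gamma(0):=\E X(g)$, is convex on $\R$.
\end{lem}

\begin{proof}
Let $B$ be a Brownian motion in $\R^n$. For Lipschitz $G$, the Bou\'e--Dupuis formula~\cite{BD98} states that $\ln\E e^{G(B_1)}=\sup_u\E[G(B_1+\int_0^1u)-\frac12\int_0^1|u|^2]$, where $u$ ranges over progressively measurable square-integrable processes. Thus
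\[
\Gamma(s)=
\begin{cases}
\sup_u\E\big[X\big(B_1+s\int_0^1u\big)-\frac s2\int_0^1|u|^2\big],&s>0,\\[3pt]
\inf_u\E\big[X\big(B_1+\int_0^1u\big)+\frac1{2|s|}\int_0^1|u|^2\big],&s<0.
\end{cases}
\]
The first line is a supremum of convex functions of $s$. The second is the infimum over $u$ of a jointly convex function of $(s,u)$. Both are therefore convex, and $\Gamma$ is smooth at $0$.
\end{proof}

\begin{lem}\label{lem:guerra}
Fix $b\in\R$. As $s\to0$ from either side,
\[
\sup_N\frac1{Ns}\ln\E Z_N^{SK}(b)^s\le F^{SK}(b)+\frac{\nu(b)}2\,s+o(|s|).
\]
\end{lem}

\begin{proof}
Let $0<|s|<1$. Choose $d=q_0<\dots<q_k=1$ and $|s|<a_0<\dots<a_{k-1}<1$, and let $\rho(q)=0$ on $[0,d)$ and $\rho(q)=a_j$ on $[q_j,q_{j+1})$. We make this choice so that $\rho$ is within $s^2$ of $\max(|s|,\rho_P(\cdot))$ in $L^1[d,1]$. Since $\rho_P(q)>0$ for $q>d$, dominated convergence gives
\begin{equation}\label{eq:close}
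\int_0^1|\rho(q)-\rho_P(q)|\,dq\le\int_d^1\big(|s|-\rho_P(q)\big)_+dq+s^2=o(|s|).
\end{equation}

Let $(w_\ell)_{\ell\in\mathbb N^k}$ be the unnormalized Ruelle cascade with parameters $a_0,\dots,a_{k-1}$. We recall two of its properties; see~\cite[Sections~2.2--2.3]{Pan13}. First, $W:=\sum_\ell w_\ell$ is a positive $a_0$-stable variable, so $\E W^s<\infty$ for every real $s<a_0$. Second, attach independent marks to the vertices of the tree, identically distributed at each depth, and let $X_k(\ell)$ be a fixed function of the marks on the path from the root to $\ell$. Put $X_j:=a_j^{-1}\ln\E_{j+1}e^{a_jX_{j+1}}$, where $\E_{j+1}$ integrates out the mark at depth $j+1$. If $X_0$ is finite, then
\begin{equation}\label{eq:rpc}
\sum_\ell w_\ell e^{X_k(\ell)}\overset d=e^{X_0}W,\qquad\text{with $X_0$ and $W$ independent.}
\end{equation}

Take independent centered Gaussian processes $z_1(\ell),\dots,z_N(\ell)$ and $y(\ell)$, with covariances $\xi'(q_{\ell\wedge\ell'})$ and $\vartheta(q_{\ell\wedge\ell'})$ respectively. Here $\ell\wedge\ell'$ is the length of the longest common prefix. Set
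\[
U(\sigma,\ell):=H_N(\sigma)+\sqrt N\,y(\ell),\qquad V(\sigma,\ell):=\sum_i\sigma_iz_i(\ell).
\]
With $R=R_{\sigma,\sigma'}$ and $q=q_{\ell\wedge\ell'}$, the covariance of $U$ minus that of $V$ is $N[\xi(R)-\xi(q)-\xi'(q)(R-q)]$. This vanishes on the diagonal, and it is nonnegative because $\xi$ is convex. For either sign of $s$, the function
\[
\Psi(x):=\frac1s\Big(\sum_{\sigma,\ell}w_\ell\,e^{bNm(\sigma)+x(\sigma,\ell)}\Big)^s
\]
has nonpositive mixed second derivatives, since $s<1$. Gaussian interpolation therefore gives $\E\Psi(U)\le\E\Psi(V)$. (Condition on $w$, apply it to finitely many leaves, and pass to the monotone limit.)

Both sides are computed by~\eqref{eq:rpc}. For $V$, the recursion defining $X_0$ is the Cole--Hopf solution of the Parisi equation at each site. We obtain
\begin{align*}
s\E\Psi(U)&=\E W^s\cdot\E Z_N^{SK}(b)^s\cdot\exp\Big(\frac{Ns^2}2\vartheta(d)+\frac{Ns}2\int_d^1\vartheta'(q)\rho(q)\,dq\Big),\\
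s\E\Psi(V)&=\E W^s\cdot2^{Ns}\big(\E e^{s\Phi_\rho(d,b+\chi)}\big)^N .
\end{align*}
Hence, for every $N$ and for either sign of $s$,
\[
\frac1{Ns}\ln\E Z_N^{SK}(b)^s\le\ln2+\frac1s\ln\E e^{s\Phi_\rho(d,b+\chi)}-\frac s2\vartheta(d)-\frac12\int_d^1\vartheta'(q)\rho(q)\,dq .
\]
By~(P1) and~\eqref{eq:close}, replacing $\rho$ by $\rho_P$ changes the right side by $o(|s|)$. Finally,
\[
\frac1s\ln\E e^{s\phi(b+\chi)}=\E\phi(b+\chi)+\frac s2\var\phi(b+\chi)+O(s^2),
\]
and the claim follows from~\eqref{eq:parisi} and~\eqref{eq:nu}.
\end{proof}

\subsection{Stability of the fluctuations}

\begin{prop}\label{prop:stable}
Fix $b\in\R$ and let $Y_N:=\ln Z_N^{SK}(b)$. Let $X_N$ be convex Lipschitz functions of $g$ with $\sup_g|X_N-Y_N|=o(N)$. Then
\[
\frac{X_N-\E X_N}{\sqrt N}\tod\cN(0,\nu(b)),\qquad \frac{\var X_N}N\to\nu(b),\qquad \frac{\var(X_N-Y_N)}N\to0 .
\]
\end{prop}

\begin{proof}
Let $\Gamma_N(s):=(Ns)^{-1}\ln\E e^{sX_N}$ and $\Gamma_N(0):=\E X_N/N$, and consider the slopes
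\[
S_N(s):=\frac{\Gamma_N(s)-\Gamma_N(0)}s=\frac1{Ns^2}\ln\E e^{s(X_N-\E X_N)},\qquad S_N(0):=\frac{\var X_N}{2N}.
\]
By Lemma~\ref{lem:convex}, $S_N$ is nondecreasing on $\R$. Replacing $X_N$ by $Y_N$ changes $\Gamma_N$ by $o(1)$, uniformly in $s$. Thus $\Gamma_N(0)\to F^{SK}(b)$, and Lemma~\ref{lem:guerra} gives, as $s\downarrow0$,
\[
\limsup_N S_N(s)\le\frac\nu2+o(1),\qquad \liminf_N S_N(-s)\ge\frac\nu2-o(1).
\]
For fixed $\lambda\in\R$ and $s>0$, we have $S_N(-s)\le S_N(\lambda/\sqrt N)\le S_N(s)$ once $N$ is large. Hence $S_N(\lambda/\sqrt N)\to\nu/2$. For $\lambda=0$ this is the second assertion. For $\lambda\neq0$ it says that
\[
\E\exp\big(\lambda(X_N-\E X_N)/\sqrt N\big)\to e^{\nu\lambda^2/2},
\]
which gives the first. The functions $Y_N$ and $(X_N+Y_N)/2$ also satisfy the hypotheses, so
\[
\var(X_N-Y_N)=2\var X_N+2\var Y_N-4\var\frac{X_N+Y_N}2=o(N).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ferro}}
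\begin{proof}
The hypothesis forces $\gamma>0$. For $x\in[-1,1]$, put $Y_N(x):=\ln Z_N^{SK}(\gamma x+h)-\gamma Nx^2/2$. We have $m^2/2\ge xm-x^2/2$, with equality at $x=m$, and $m(\sigma)$ takes $N+1$ values. Therefore
\begin{equation}\label{eq:max}
0\le\ln Z_N-\max_{|x|\le1}Y_N(x)\le\ln(N+1).
\end{equation}

If $\Omega=\{\mu\}$, let $I:=[-1,1]$. If $\Omega=\{-\mu,\mu\}$ with $\mu>0$, then $h=0$. Otherwise the even convex function $F^{SK}$ would take the same value at $\pm(|h|+\gamma\mu)$ and at the interior point $|h|-\gamma\mu$. It would then be constant on that interval, giving $f(0)>f(\mu)$. So in this case $Y_N(-x)=Y_N(x)$ for every $g$, and we let $I:=[0,1]$. In both cases the maximum in~\eqref{eq:max} equals $M_N:=\max_IY_N$, and $\mu$ is the only maximizer of $f$ on $I$.

For $\delta>0$, let $M_{N,\delta}:=\max\{Y_N(x):x\in I,\ |x-\mu|\le\delta\}$. The functions $Y_N(\cdot)/N$ are $2\gamma$-Lipschitz, and their means converge to $f$. Gaussian concentration on a finite net then shows that, for each $\varepsilon>0$, the event $\sup_I|Y_N/N-f|>\varepsilon$ has exponentially small probability. Hence so does the event $M_N\ne M_{N,\delta}$. Since $0\le M_N-M_{N,\delta}\le4\gamma N$, we get $\|M_N-M_{N,\delta}\|_2\to0$ for each $\delta$. The same then holds along some sequence $\delta_N\downarrow0$.

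Now $X_N:=M_{N,\delta_N}+\gamma N\mu^2/2$ is convex and Lipschitz in $g$, and
\[
0\le X_N-\ln Z_N^{SK}(b)\le2\gamma\delta_NN .
\]
So Proposition~\ref{prop:stable} applies to $X_N$. By~\eqref{eq:max}, $\var(\ln Z_N-X_N)=O(\ln^2N)$, and both conclusions follow.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:nu}}
\begin{proof}
For $0\le r\le\xi'(d)$, let $C(r):=\cov(\phi(b+\chi_1),\phi(b+\chi_2))$, where the $\chi_i$ have variance $\xi'(d)$ and covariance $r$. Gaussian integration by parts gives $\varphi_t(u)=C'(t\xi'(u))$ and $C''(r)=\E\phi''(b+\chi_1)\phi''(b+\chi_2)$. By Cauchy--Schwarz and~(P3), $\varphi_t'\le t$ and $\varphi_t(d)\le d$. Also $\varphi_t(0)=(\E\phi'(b+\chi))^2\ge0$. Thus $u_t$ exists and is unique for $t<1$, and $u_1:=d$ is a fixed point of $\varphi_1$.

Let $G(t,u):=C(t\xi'(u))-t\vartheta(u)$. Since $\partial_uG=t\xi''(u)(\varphi_t(u)-u)$ and $\varphi_t(u)-u$ is nonincreasing, $u_t$ maximizes $G(t,\cdot)$ on $[0,d]$. The maximum is Lipschitz in $t$. Wherever it is differentiable, its derivative is
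\[
\partial_tG(t,u_t)=u_t\xi'(u_t)-\vartheta(u_t)=\xi(u_t).
\]
As $G(0,\cdot)=0$ and $G(1,d)=\nu$, integration gives the formula.

Positivity is checked as in~\cite{CDP17}: if $b\ne0$, then $\varphi_t(0)>0$ by~(P2), so $u_t>0$. Finally, $\gamma\mu+h=0$ with $\mu\ne0$ would give $f(\mu)<F^{SK}(0)\le f(0)$, which is impossible.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The paramagnetic regime and the critical line: proof of Theorem~\ref{thm:A}(i) and (ii)}\label{sec:high}

\subsection{Setting}
Let $T:=\beta^2<1$ and write $\beta g_{ij}=B_{ij}(T)$ for independent Brownian motions $B_{ij}$. Let $\pi_y$ be the product probability measure on $\Sigma_N$ proportional to $\exp(yN^{-1/4}\sum_i\sigma_i)$. Define the mean-one martingales
\[
e_t(\sigma):=\exp\Big(\frac1{\sqrt N}\sum_{i<j}B_{ij}(t)\sigma_i\sigma_j-\frac{(N-1)t}4\Big),\qquad L_t(y):=\sum_\sigma\pi_y(\sigma)e_t(\sigma).
\]
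With $K_{ij}:=(NR_{\sigma^i,\sigma^j}^2-1)/2$, we have $\E\prod_ie_t(\sigma^i)=\exp(t\sum_{i<j}K_{ij})$.

Write $\mathbf E$ for the average over independent $\sigma^i\sim\pi_{y_i}$. By the classical central limit theorem, the variables $\sqrt NR_{\sigma^i,\sigma^j}$, $i<j$, converge jointly to independent $\cN(y_iy_j,1)$ variables. By Hoeffding's lemma, each is sub-Gaussian about its mean with variance proxy $1$. So $(1+|K_{ij}|)e^{tK_{ij}}$ is uniformly integrable over $N$, $t\le T$ and bounded $y_i,y_j$. It follows that, locally uniformly in $(y,y')$,
\begin{equation}\label{eq:second}
\E L_t(y)L_t(y')\to e^{c_t(y,y')},\qquad c_t(y,y'):=-\frac12\ln(1-t)-\frac t2+\frac{t\,y^2y'^2}{2(1-t)} .
\end{equation}

\begin{lem}\label{lem:field}
The finite-dimensional distributions of $L_T(\cdot)$ converge to those of
\[
\Lambda(y):=\exp\big(\zeta_1+\zeta_2y^2-\alpha_2^2y^4/2\big).
\]
Moreover, if finite measures $\kappa_N$ on $\R$ converge weakly to $\kappa$, then $\int L_T\,d\kappa_N\tod\int\Lambda\,d\kappa$.
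\end{lem}

\begin{proof}
Write $L(y)=\exp(M(y)-\frac12[M(y)])$, where $M(y):=\int dL(y)/L(y)$. Fix $y,y'$, and abbreviate $c_t=c_t(y,y')$ and $\dot c_t=\partial_tc_t$. Then
\[
\frac d{dt}[M(y),M(y')]_t-\dot c_t=\frac{A_t}{L_t(y)L_t(y')},\qquad
A_t:=\mathbf E\big[(K_{12}-\dot c_t)\,e_t(\sigma^1)e_t(\sigma^2)\big],
\]
with $y_1=y$ and $y_2=y'$.

We show that $\E|A_t|\to0$. Let $\psi_n(K):=(K-\dot c_t)\mathbf 1_{K\le n}$, and define $A_t^n$ with $\psi_n(K_{12})$ in place of $K_{12}-\dot c_t$. By uniform integrability, $\sup_N\E|A_t-A_t^n|\to0$ as $n\to\infty$. Apply Cauchy--Schwarz for the probability measure $\pi_y(\sigma^1)e_t(\sigma^1)\,d\mathbb P$. With $y_3=y'$, this gives
\[
(\E|A_t^n|)^2\le\mathbf E\big[\psi_n(K_{12})\psi_n(K_{13})e^{t(K_{12}+K_{13}+K_{23})}\big]
\xrightarrow[N\to\infty]{}\big(\E\psi_n(K)e^{tK}\big)^2e^{c_t(y',y')},
\]
where $K:=((z+yy')^2-1)/2$. Since $\E e^{tK}=e^{c_t}$, we have $\E(K-\dot c_t)e^{tK}=0$, so the limit tends to $0$ as $n\to\infty$. Thus $\E|A_t|\to0$. As $\E|A_t|$ is bounded over $N$ and $t\le T$, also $\E\int_0^T|A_t|\,dt\to0$.

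Lemma~\ref{lem:convex}, applied to $\ln L_T(y)$ at $s=-1,1,2$, gives $\E L_T(y)^{-1}\le\E L_T(y)^2$. By~\eqref{eq:second} and Doob's inequality, $\sup_{t\le T}1/L_t(y)$ is tight. Hence $[M(y),M(y')]_t\to c_t(y,y')$ in probability. The central limit theorem for continuous martingales~\cite[Chapter~VIII]{JS03} shows that $M_T(\cdot)$ converges to the centered Gaussian process with covariance $c_T(y,y')=\alpha_1^2+\alpha_2^2y^2y'^2$. This proves the first claim.

For the second, cut $[-r,r]$ into short intervals $I_j\ni y_j$ whose endpoints are not atoms of $\kappa$. Then
\[
\E\Big|\int L_T\,d\kappa_N-\sum_jL_T(y_j)\kappa_N(I_j)\Big|
\le\kappa_N([-r,r]^c)+\kappa_N(\R)\max_j\sup_{y\in I_j}\|L_T(y)-L_T(y_j)\|_2 .
\]
By~\eqref{eq:second}, the upper limit of the right side is small when $r$ is large and the partition is fine. The same holds for $\Lambda$ and $\kappa$, and the finite sums converge by the first claim.
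\end{proof}

\subsection{Proof of Theorem~\ref{thm:A}(i) and (ii)}
\begin{proof}
By the Hubbard--Stratonovich transform,
\[
2^{-N}e^{-(N-1)\beta^2/4}Z_N(\beta,\gamma_N)=\int L_T\,d\lambda_N,\qquad
\lambda_N(dy):=\cosh^N(yN^{-1/4})\,\cN(0,\gamma_NN^{-1/2})(dy).
\]
Let $W_N(y):=\cosh^N(yN^{-1/4})e^{-\sqrt Ny^2/2}$. Then $W_N(y)\to e^{-y^4/12}$ and, for an absolute constant $c>0$,
\[
e^{-y^4/12}\le W_N(y)\le e^{-c\min(y^4,\sqrt Ny^2)} .
\]
In case~(i), the measures
\[
\sqrt{1-\gamma_N}\,\lambda_N(dy)=W_N(y)\,\cN\Big(0,\frac{\gamma_N}{(1-\gamma_N)\sqrt N}\Big)(dy)
\]
converge weakly to $\delta_0$. In case~(ii), dominated convergence gives
\[
N^{-1/4}\lambda_N(dy)=W_N(y)\,e^{\theta y^2/(2\gamma_N)}\frac{dy}{\sqrt{2\pi\gamma_N}}\longrightarrow e^{\theta y^2/2-y^4/12}\frac{dy}{\sqrt{2\pi}} .
\]
Apply Lemma~\ref{lem:field} and take logarithms. This gives~(ii) directly. It also gives~(i), because $\zeta_1-\beta^2/4$ has mean $\frac14\ln(1-\beta^2)$.
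\end{proof}

\end{document}
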